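# Greedy Permutation Search with Partial Order and Non-Ancestor Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy permutation algorithms for causal structure learning stay consistent when the variables are split into two tiers and every permutation violating the split is discarded. We ask which other knowledge about the causal order can be enforced in this way, in the setting of interventional data with partially known targets. A partial order can be enforced if and only if it has no four elements with exactly one relation among them. A list of statements "$u$ is not an ancestor of $v$" can be enforced if and only if it avoids one pattern on at most five variables. Outside these classes, a single true statement can make the search fail from almost every starting permutation. Finally, we show that a quadratic number of moves per step restores consistency for every partial order, whereas non-ancestor lists require factorially many if the knowledge is only used to discard moves.

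## 1 INTRODUCTION

A scientist who learns a causal graph usually knows something about the causal order. One measurement may have been taken before another, or an earlier experiment may have shown that one gene is not upstream of another. The simplest way to use such knowledge in a greedy search is to discard every state that contradicts it. If the knowledge is correct, the true graph is never discarded. However, every path leading to it might be.

Squires, Wang and Uhler (2020) met this issue when extending the greedy sparsest permutation algorithm, GSP (Solus et al., 2021), to unknown intervention targets. The consistency of their algorithms JCI-GSP and UT-IGSP rests on their Supplementary Material D. There they show that GSP tolerates a partition of the variables into an earlier and a later tier. They describe this knowledge in two ways, as a constraint on the permutation and as a set of non-ancestor statements. We ask how far each description can be generalized.

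The closest later guarantee that we know of is by Larsen et al. (2025). They prove a version of greedy equivalence search consistent for any number of tiers and leave more general knowledge open. Other approaches avoid restricting a greedy search. Knowledge can be used to rank moves (Ejaz and Bareinboim, 2025), inside an exact search (Chen et al., 2016), inside a constraint-based method (Schubert et al., 2026), or after learning (Fang and He, 2020).

This paper makes three contributions.

- We characterize the partial orders and the non-ancestor lists that can be enforced without losing consistency (Theorems 1 and 2). Each order or list has a unique largest enforceable part, computable in polynomial time.
- We show that one true statement can trap GSP on $p$ variables from a $1-O(\log p/p)$ fraction of the starting permutations (Theorem 3).
- We show that single-variable relocations repair the search for all partial orders (Theorem 4), and that no comparable repair exists for non-ancestor lists (Theorem 5).

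All results concern the population setting, in which tests are answered correctly.

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 Causal DAG model

Let $G$ be a DAG on $[p]$. We write $u\rightsquigarrow_G v$ if there is a directed path of positive length from $u$ to $v$. The ancestor and descendant sets $\mathrm{an}(v)$ and $\mathrm{de}(v)$ refer to $G$ and include $v$. The *family* of $v$ consists of $v$ and its parents. The *moral graph* joins any two nodes that share a family. An edge $y\to x$ is *covered* if $\mathrm{pa}(x)=\mathrm{pa}(y)\cup\{y\}$.

For a permutation $\pi$, let $\mathrm{pre}(v)$ be the set of nodes before $v$. The *minimal I-MAP* $G_\pi$ has an edge $u\to v$ when $u\in\mathrm{pre}(v)$ and $u,v$ are d-connected in $G$ given $\mathrm{pre}(v)\setminus\{u\}$. We use four standard facts.

- **(F1)** A set $Z$ d-separates $u$ and $v$ if and only if it separates them in the moral graph of the subgraph induced by $\mathrm{an}(Z\cup\{u,v\})$ (Lauritzen, 1996).
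- **(F2)** $G_\pi$ is an I-MAP of $G$, meaning that its d-separations hold in $G$. It is a subgraph of every I-MAP with topological order $\pi$ (Pearl, 1988).
- **(F3)** Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995).
- **(F4)** The skeleton of $G_\pi$ contains that of $G$, with equality exactly when the two are Markov equivalent (Raskutti and Uhler, 2018).

### 2.2 Interventions

We observe $f^{\rm obs}$ and interventional distributions $f^1,\dots,f^K$, where $K\ge0$. Experiment $k$ has targets $I^k$, of which a subset $I^k_{\rm kn}$ is known. Let $\tilde G$ be $G$ with an added source $\zeta_k$ for each $k$, whose children are $I^k$.

We assume *$\mathcal I$-faithfulness* (Squires et al., 2020, Assumption 2). That is, $f^{\rm obs}$ is Markov and faithful to $G$, and $f^k(x_A\mid x_C)=f^{\rm obs}(x_A\mid x_C)$ exactly when $C\cup\{\zeta_l:l\ne k\}$ d-separates $A$ from $\zeta_k$ in $\tilde G$.

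The estimated targets and the score of a permutation are

$$I^k_\pi=I^k_{\rm kn}\cup\{i: f^k(x_i\mid x_{\mathrm{pa}_{G_\pi}(i)})\ne f^{\rm obs}(x_i\mid x_{\mathrm{pa}_{G_\pi}(i)})\},\qquad S(\pi)=|G_\pi|+\sum_k|I^k_\pi|,$$

where $|G_\pi|$ counts edges.

Let $\tilde G_\pi$ be the minimal I-MAP of $\tilde G$ for the order $(\zeta_1,\dots,\zeta_K,\pi)$. It consists of $G_\pi$ and the edges from each $\zeta_k$ to $I^k_\pi$ (Supplementary Material A). Hence $S(\pi)=|\tilde G_\pi|$, and every topological order of $G$ minimizes $S$. By (F4), every minimizer makes $\tilde G_\pi$ Markov equivalent to $\tilde G$. It therefore gives the true targets and the true interventional Markov equivalence class (Yang et al., 2018).

### 2.3 Greedy search with background knowledge

A *swap* replaces consecutive nodes $y,x$ of $\pi$ by $x,y$. We call it *basic* in either of two cases.

1. The nodes are nonadjacent in $G_\pi$. By (F2), the swap leaves $\tilde G_\pi$ unchanged.
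2. The edge $y\to x$ is covered in $\tilde G_\pi$. By (F2) and (F3), the swap reverses this edge and possibly deletes others.

The *moves* of JCI-GSP are the basic swaps. UT-IGSP also allows a swap that does not increase $S$ when $y\to x$ is *$\mathcal I$-covered*. This means that it is covered in $G_\pi$, and that $x\in I^k_\pi$ whenever $y\in I^k_{\rm kn}$. Every edge covered in $\tilde G_\pi$ is $\mathcal I$-covered. Thus both algorithms follow weakly decreasing paths, as in the consistency proof of Squires et al. (2020). For $K=0$, both are GSP.

We consider two kinds of knowledge.

- A **partial order** $\prec$ on $[p]$ is *correct* if some topological order of $G$ extends it. A permutation is *admissible* if it extends $\prec$.
- A **non-ancestor list** is a set $N$ of ordered pairs of distinct nodes. A DAG $H$ *satisfies* $N$ if $u\not\rightsquigarrow_H v$ for all $(u,v)\in N$. The list is *correct* if $G$ satisfies it, and $\pi$ is *admissible* if $G_\pi$ does.

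These notions differ. The DAG with edges $2\to3$ and $4\to1$ satisfies $N=\{(2,1),(4,3)\}$, but none of its topological orders extends $1\prec2$, $3\prec4$.

> **Algorithm 1: Constrained search**
>
> **Input:** The distributions, known targets, knowledge, and an admissible permutation $\pi$.
>
> 1. While a sequence of moves through admissible permutations leads to some $\tau$ with $S(\tau)<S(\pi)$, replace $\pi$ by $\tau$.
> 2. Return $G_\pi$ and $I^1_\pi,\dots,I^K_\pi$.

**Definition 1.** Knowledge is *safe* if Algorithm 1 ends at a minimizer of $S$ for every $\mathcal I$-faithful model in which the knowledge is correct, every choice of known targets, and every admissible start.

Our characterizations hold for both UT-IGSP and JCI-GSP, so safety does not depend on which is used.

## 3 CHARACTERIZATION OF SAFE KNOWLEDGE

To prove safety, we sort any admissible permutation into a topological order of $G$ by admissible basic swaps. To disprove it, we exhibit a trap. We first develop one tool for each purpose.

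### 3.1 Preliminaries

Fix $\pi$ and put $H=G_\pi$. A node is *late* if one of its descendants in $G$ precedes it, and *timely* otherwise. Let

$$\Phi(\pi)=\sum_{v\text{ late}}|\mathrm{pre}(v)|.$$

This potential vanishes exactly at the topological orders of $G$.

Let $M_v$ be the moral graph of the subgraph of $G$ induced by $\mathrm{an}(\mathrm{pre}(v)\cup\{v\})$. If $u<_\pi v$, then $M_u\subseteq M_v$. Let $C(v)$ be the component of $v$ after $\mathrm{pre}(v)$ is deleted from $M_v$.

**Lemma 1.**

- (a) The parents of $v$ in $H$ are the nodes of $\mathrm{pre}(v)$ adjacent in $M_v$ to $C(v)$.
- (b) If $v$ is timely, then $M_v$ contains no proper descendant of $v$. The neighbors of $v$ in $M_v$ are its parents in $G$, and they form a clique.
- (c) If $u<_\pi v$ and $C(u)\cap C(v)\neq\emptyset$, then $u\rightsquigarrow_H v$.
- (d) If $u$ is timely and $u\rightsquigarrow_G v$, then $u\rightsquigarrow_H v$.

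*Proof.* Part (a) is (F1). For (b), a proper descendant of $v$ in $M_v$ would be an ancestor of a node before $v$, making $v$ late. So the only family in $M_v$ that contains $v$ is its own.

We prove (c) and (d) by induction on the position of $v$. For (c), walk from $v$ inside $C(v)$ to a common node, and then inside $C(u)$ to $u$. This is a walk in $M_v$. Let $z$ be the first node on it that precedes $v$. Then $z\to v$ in $H$ by (a), and $z\in C(u)$. Either $z=u$, or the induction hypothesis applies to $u$ and $z$.

For (d), follow a directed path of $G$ backwards from $v$ to $u$ and define $z$ in the same way. Again $z\to v$ in $H$, and now $z\in\mathrm{de}(u)$. Either $z=u$ or induction applies. ∎

**Lemma 2.** Suppose a timely node $y$ is immediately followed by a late node $x$. Then swapping them is basic and decreases $\Phi$. If $y\to x$ in $H$, then $C(x)=C(y)\setminus\{y\}$.

*Proof.* Since $x$ is late, $M_x=M_y$. Suppose $y\to x$ in $H$. Then $y$ has a neighbor $w\in C(x)$, so $x\in C(y)$. The neighbors of $y$ form a clique, so $C(y)\setminus\{y\}$ is connected and equals $C(x)$. Moreover, every neighbor of $y$ in $\mathrm{pre}(y)$ is a neighbor of $w$. Thus $C(y)$ and $C(x)$ have the same neighbors in $\mathrm{pre}(y)$, and $y\to x$ is covered by Lemma 1(a).

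This argument holds for any DAG. Applied to $\tilde G$, which has the same late nodes, it shows that the swap is basic.

Finally, $x\notin\mathrm{de}(y)$ by Lemma 1(b). So no timely node becomes late, while $x$ moves forward. ∎

**Remark 1.** Lemma 2 gives a path of at most $\binom p2$ basic swaps to the true DAG. The existence of a descending path is the content of Meek's conjecture, proved by Chickering (2002). Sorting arguments in the opposite direction, from $G$ to $G_\pi$, appear in Matzkevich and Abramson (1993) and Peña (2011); see also Lam et al. (2022). We will use the freedom to choose *any* timely–late pair.

We now describe the trap. Let $d,e,a,b$ be distinct nodes and let $t\notin\{d,a,b\}$, where $t=e$ is allowed. Define

$$G^\circ:\ a\to d\leftarrow b\to e,\qquad\qquad H^\circ:\ d\to e\to a\to b.$$

If $t\neq e$, add $e\to t$ to both graphs. All other nodes are isolated. Let $\mathcal T$ be the set of permutations with $d<e<a<b$ and $e\le t$.

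**Lemma 3.** Let the true DAG be $G^\circ$, with known targets $I^1=I^2=\{e\}$ and $I^3=\{a\}$. For $\pi\in\mathcal T$, the graph $G_\pi$ has the same ancestor relation as $H^\circ$, and $\pi$ does not minimize $S$. The only move that can leave $\mathcal T$ swaps $e$ and $a$, and it creates a directed path from $a$ to $t$.

*Proof.* Consider the orders $(d,e,a,b)$ and $(e,d,a,b)$. In both, the colliders needed to connect any two of the four nodes are conditioned on, and $b$ is not. Hence $G_\pi$ is complete on these nodes. A node $t$ after $e$ has the single parent $e$ in $\tilde G_\pi$ and affects no other edge. This proves the first two claims. Reading off the d-connections to the nodes $\zeta_k$ gives the estimated targets:

| Order | $I^1_\pi=I^2_\pi$ | $I^3_\pi$ |
|---|---|---|
| $d,e,a,b$ | $\{e,a,b\}$ | $\{d,e,a\}$ |
| $e,d,a,b$ | $\{d,e,a,b\}$ | $\{d,a\}$ |

At most four swaps can leave $\mathcal T$, and each involves an edge of $G_\pi$.

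- Swapping $d,e$ changes the score by $2-1>0$.
- The edge $a\to b$ is not $\mathcal I$-covered, because $a\in I^3_{\rm kn}$ and $b\notin I^3_\pi$.
- If $t\ne e$, the edge $e\to t$ is not covered, because $d$ is a parent of $e$ only.
- Swapping $e,a$ produces the edge $a\to e$, and hence a path from $a$ to $t$. ∎

### 3.2 Main results

**Theorem 1.** A partial order is safe if and only if there are no four nodes $d,e,a,b$ among which $e\prec a$ is the only relation.

In order-theoretic terms, the safe orders are the $(2+1+1)$-free orders.

*Proof.* Suppose such nodes exist. The orderings $(b,e,a,d)$ and $(d,e,a,b)$ both extend the induced order, so both extend to admissible permutations of $[p]$. The first shows that $\prec$ is correct for $G^\circ$ with $t=e$. The second gives a start in $\mathcal T$, which the search cannot leave by Lemma 3.

Now suppose no such nodes exist. Let $\sigma$ be a topological order of $G$ extending $\prec$, and let $\pi$ be admissible with $\Phi(\pi)>0$. It suffices to decrease $\Phi$ by admissible basic swaps.

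Let $a$ be the first late node, and let $d$ be a descendant of $a$ that precedes it. A *chain* is a sequence in $\mathrm{pre}(a)\cup\{a\}$ that ends at $a$, each step being an edge of $G$ or a relation of $\prec$. Chains increase in $\sigma$. They also increase in $\pi$, since $\pi$ is admissible and all nodes before $a$ are timely. Let $U$ be the set of nodes at which a chain starts. Then $a\in U$ and $d\notin U$.

Let $y$ be the last node of $\mathrm{pre}(a)\setminus U$, and let $x\in U$ be the node immediately after it. Since $y\notin U$, neither $y\prec x$ nor $y\in\mathrm{pa}_G(x)$. In particular, swapping them preserves admissibility. If $x=a$, Lemma 2 finishes the argument.

If $x\ne a$, we claim that $y$ and $x$ are nonadjacent in $H$. Otherwise, Lemma 1(a,b) shows that $C(x)\neq\{x\}$, so $x$ has a parent $b$ in $G$ that comes after it. This node is late. It differs from $a$ because $b<_\sigma x<_\sigma a$. Hence $a<_\pi b$.

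Take a chain starting at $x$. It cannot consist only of edges, since then $d$ would be a descendant of the timely node $x$, although $d\le_\pi y<_\pi x$. So the chain contains a step $z\prec z'$, and

$$d<_\pi z<_\pi z'<_\pi b,\qquad\qquad b<_\sigma z<_\sigma z'<_\sigma d.$$

Both permutations extend $\prec$, and they disagree on every pair of these four nodes except $z,z'$. Thus $z\prec z'$ is the only relation among them. This contradiction proves the claim.

Swapping $y$ and $x$ is therefore basic. By Lemma 1(d), $x\notin\mathrm{de}(y)$. So the swap changes neither $U$, nor the late nodes, nor their positions. It moves $y$ one step closer to $a$. After finitely many such swaps we reach the case $x=a$. ∎

We turn to non-ancestor lists. Here a single swap can create paths between distant nodes, so it is less clear that safety should have a local description.

**Definition 2.** An *obstruction* for $N$ is a choice of $d,e,a,b,t$ such that $G^\circ$ and $H^\circ$ both satisfy $N$, but $(a,t)\in N$.

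**Theorem 2.** A non-ancestor list is safe if and only if it has no obstruction.

The main step is the following lemma, which reduces paths of any length to five nodes.

**Lemma 4.** Suppose $N$ has no obstruction and is satisfied by $G$ and by $H=G_\pi$. Let $e$ be timely and let $a\in C(e)\setminus\{e\}$. Suppose there is a path $Q$ in $M_e$ from $a$ to $\mathrm{an}(e)$ on which $a$ is the earliest node in $\pi$. Then $(a,t)\notin N$ for every $t\in\mathrm{de}(e)$.

*Proof.* We induct on the length of $Q$, simultaneously for all $e$ and $a$. If $a\in\mathrm{an}(e)$, the claim holds because $G$ satisfies $N$. Otherwise, truncate the path to $Q=(q_0,\dots,q_m)$, where $q_0=a$, $m\ge1$, and only $q_m$ lies in $\mathrm{an}(e)$. All its nodes come after $e$, so $Q\subseteq C(e)$.

Each edge $q_{i-1}q_i$ lies in the family of some node $c_i$ of $M_e$. Let $d_i$ be the earliest node of $\mathrm{de}(c_i)$. It is timely, and $d_i\le_\pi e$. Equality would put $q_{i-1}$ in $\mathrm{an}(e)$, so $d_i<_\pi e$.

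Let $d=d_j$ be the latest of $d_1,\dots,d_m$. Every $c_i$ lies in $M_d$, so $Q$ is a path in $M_d$. A directed path from $c_j$ to $d$ avoids $\mathrm{pre}(d)$, and $q_j$ is in the family of $c_j$. Therefore $Q\subseteq C(d)$.

Let $b$ be the earliest of $q_j,\dots,q_m$. Then $d<_\pi e<_\pi a<_\pi b$. We have $a\in C(d)\cap C(e)$, and $Q$ shows that $b\in C(a)$. Lemma 1(c) gives

$$d\rightsquigarrow_H e\rightsquigarrow_H a\rightsquigarrow_H b.$$

Fix $t\in\mathrm{de}(e)$. By Lemma 1(b), $t\notin\{d,a,b\}$. By Lemma 1(d), either $t=e$ or $e\rightsquigarrow_H t$. So every ancestor pair of $H^\circ$ is one of $H$, and $H^\circ$ satisfies $N$.

Both $q_{j-1}$ and $q_j$ lie in $\mathrm{an}(d)$. We can therefore apply the induction hypothesis to three shorter subpaths of $Q$.

- The subpath from $a$ to $q_{j-1}$, with timely node $d$, gives $(a,d)\notin N$.
- The subpath from $b$ back to $q_j$, with timely node $d$, gives $(b,d)\notin N$.
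- The subpath from $b$ to $q_m$, with timely node $e$, gives $(b,e),(b,t)\notin N$.

Also $(e,t)\notin N$, because $G$ satisfies $N$. Thus $G^\circ$ satisfies $N$. Since there is no obstruction, $(a,t)\notin N$. ∎

*Proof of Theorem 2.* Given an obstruction, $N$ is correct for $G^\circ$. By Lemma 3, the permutations in $\mathcal T$ are admissible and not optimal, and the search cannot leave $\mathcal T$.

Suppose there is no obstruction, and let $\pi$ be admissible with $\Phi(\pi)>0$. The first node is timely, so some timely node $y$ is immediately followed by a late node $x$. Choose the *last* such pair. By Lemma 2, we need only show that swapping them preserves admissibility. This is clear if they are nonadjacent, so assume $y\to x$ in $H$.

The swap reverses a covered edge and may delete others. A new path that passes through $z\to x\to y$ can be replaced by one using the old edge $z\to y$. Hence every new ancestor pair has the form $(x,t)$, where $t=y$ or $y\rightsquigarrow_H t$. We claim that such a pair has $t\in\mathrm{de}(y)$. This is trivial if $t=y$.

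By the choice of $y$, the nodes after it form a block $B$ of late nodes, followed by a possibly empty block $T$ of timely nodes. Let $y\to v$ be the first edge of a path from $y$ to $t$ in $H$.

- Suppose $v\in B$. Adding late nodes does not enlarge the ancestor set of a prefix, so $M_v=M_y$. By Lemmas 1(a) and 2, $v\in C(y)\setminus\{y\}=C(x)$. By Lemma 1(c), $v=x$ or $x\rightsquigarrow_H v$. Thus $(x,t)$ is not new.
- Suppose $v\in T$, so that the rest of the path lies in $T$. For $w\in T$, all later nodes are timely, so $C(w)=\{w\}$. By Lemma 1(a,b), $w$ has the same parents in $H$ and $G$. The path is therefore a path of $G$.

This proves the claim. Now take a path from $x$ to $y$ within $C(y)$ and remove its last node. By Lemma 1(b), the remaining path ends at a parent of $y$ in $G$. Its earliest node is $x$. Lemma 4, with $e=y$ and $a=x$, gives $(x,t)\notin N$ for all $t\in\mathrm{de}(y)$. ∎

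**Example 1 (Incomplete tiers).** Partition $[p]$ into nonempty tiers $U$ and $V$ and a set $Z$ of unassigned variables. Impose either $U\prec V$ or $N=V\times U$. In both theorems the nodes $d,b$ must lie in $Z$, and any two nodes of $Z$ will do. So the knowledge is safe exactly when $|Z|\le1$. The case $Z=\emptyset$ is the result of Squires et al. (2020).

**Example 2 (Beyond tiers).** Any partial order covered by two chains is safe, since it has no three pairwise incomparable nodes. Thus the internal orders of two unsynchronized sequences of measurements can be enforced. With three mutually incomparable sequences, safety fails as soon as one has length two.

A list is safe whenever its complement in $[p]^2$ is transitive, since $(a,d),(d,t)\notin N$ then implies $(a,t)\notin N$. On the other hand, the statement that neither of $a,t$ causes the other is unsafe for $p\ge5$. Its obstructions all have $t\ne e$, so the fifth node in Definition 2 is needed.

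**Corollary 1.** Every partial order has a safe suborder containing all its safe suborders. Every non-ancestor list has a safe sublist containing all its safe sublists. Both can be computed in polynomial time.

The proof is in Supplementary Material B.

**Remark 2.** No swap in the two safety proofs moves a node behind one of its true descendants. Hence, alongside safe knowledge, any true statements "$u$ *is* an ancestor of $v$" can be enforced by requiring $u<_\pi v$.

## 4 UNSAFE KNOWLEDGE AND LARGER MOVES

### 4.1 Severity of the failure

The trap in Lemma 3 is small and uses interventions. The next result shows that traps also occur with observational data alone, and that they can contain almost all starting points.

**Theorem 3.** For every $m\ge1$ there is a DAG with $p=4m+2$ nodes and $5m$ edges, and a single correct statement of either kind, such that constrained GSP succeeds from at most a fraction $(4\ln m+12)/m$ of the admissible starts.

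Moreover, for every $\varepsilon>0$ there is $c>0$ such that, for all large $m$, its output has at least $cp^2$ false adjacencies from at least a fraction $1-\varepsilon$ of those starts.

*Proof.* Take nodes $e,a$ and, for $i\in[m]$, nodes $d_i,b_i,u_i,w_i$ with edges

$$w_i\to a\to d_i\leftarrow b_i\to e\leftarrow u_i.$$

The statement is $e\prec a$, or alternatively $N=\{(a,e)\}$. For fixed $i,j,l$, we claim that admissible moves preserve the condition

$$d_i,\,u_j,\,w_l<_\pi e<_\pi a<_\pi b_i. \tag{1}$$

Under (1), the nodes $d_i,u_j,w_l$ are all parents of $e$ in $G_\pi$. The node $u_j$ is adjacent to no node before $e$, since its only neighbor in $G$ is the sink $e$. Hence none of these three edges is covered.

The edge $a\to b_i$ is present through the collider $d_i$. It is not covered, since $w_l$ is a parent of $a$ but not of $b_i$. Finally, swapping $e,a$ creates the edge $a\to e$, which is inadmissible. No other swap affects (1), so the claim holds.

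Let $J$ be the set of $i$ for which $d_i$ precedes both $e$ and $a$, and $b_i$ follows both. Let $E$ be the event that $J\neq\emptyset$ and that some $u_j$ and some $w_l$ precede both $e$ and $a$. An admissible start in $E$ has $e<_\pi a$, since otherwise $G_\pi$ contains $a\to e$. So (1) holds throughout the search for every $i\in J$. The output then has a clique on $\{e\}\cup\{d_i:i\in J\}$, because each pair has an unconditioned common parent. None of these adjacencies is in $G$.

Generate a uniform permutation from independent uniform labels in $[0,1]$. Let $s$ and $1-r$ be the smaller and larger of the labels of $e,a$. The density of $(s,r)$ is at most $2$, and conditionally $|J|\sim\mathrm{Bin}(m,sr)$. Therefore

$$\Pr(E^c)\le 2\int_0^1\!\!\int_0^1\exp(-msr)\,ds\,dr+\frac4{m+2}\le\frac{2\ln m+6}{m},$$

where we bounded the inner integral by $\min\{1,1/(mr)\}$. At least half of all permutations are admissible, so conditioning on admissibility at most doubles a probability. This proves the first assertion. The second follows because $|J|/m$ converges in distribution to $sr$, which is almost surely positive. ∎

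### 4.2 Restoring consistency

A *relocation* removes one node from the permutation and reinserts it elsewhere. This is the move used by BOSS (Andrews et al., 2023). A permutation has fewer than $p^2$ relocations.

**Theorem 4.** Let the moves of Algorithm 1 be the relocations that do not increase $S$. Then every partial order is safe. From any admissible start, at most $p-1$ such moves reach a topological order of $G$.

*Proof.* We use the familiar idea of removing sinks one at a time. Let $\sigma$ be a topological order of $G$ extending $\prec$, and let $\pi\neq\sigma$ be admissible. Let $W$ be the set of nodes outside their longest common suffix, and let $v$ be the last node of $W$ in $\sigma$. Move $v$ to the end of $W$. This preserves admissibility and lengthens the common suffix.

It remains to show that the skeleton of $\tilde G_\pi$ gains no edge. We apply Lemma 1 to $\tilde G$. Only $v$ and the nodes it passes have new predecessor sets. Since $W$ is an initial segment of $\sigma$, the new parents of $v$ are its true parents. These were already adjacent to it by (F4).

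If $v$ passes $w$, then the new $M_w$ is a subgraph of the old one. It does not contain $v$, which is an ancestor of no other node in $W$. Hence $C(w)$ and the parent set of $w$ can only shrink. ∎

There is no analogue for non-ancestor lists, even when $K=0$. Call a *move rule* any map from $(\pi,G_\pi)$ to a set of proposed permutations. The knowledge is then used to discard inadmissible proposals. Basic swaps, relocations, and the tucks of Lam et al. (2022) are all move rules.

**Theorem 5.** Let $p=3n+1$ with $n\ge1$. If a move rule makes Algorithm 1 consistent for every correct non-ancestor list on observational data, then it makes at least $n!$ proposals at some state.

*Proof.* Take nodes $d$ and $e_i,a_i,b_i$ for $i\in[n]$, and let

$$\pi_0=(d,\ e_1,\dots,e_n,\ a_1,b_1,\dots,a_n,b_n).$$

For each ordering $\alpha$ of the nodes $b_i$, let $G^\alpha$ have the edges $a_i\to d\leftarrow b_i\to e_i$, together with the complete DAG on the $b_i$ in the order $\alpha$. Put

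$$N^\alpha=\{(u,v): v<_{\pi_0}u\text{ and }u\not\rightsquigarrow_{G^\alpha}v\}.$$

This list is correct, and $\pi_0$ is admissible. In the minimal I-MAP at $\pi_0$, the node $b_i$ separates $e_i$ from $a_j$ and $b_j$ when $j>i$. Every other pair is adjacent, through a true edge, an unconditioned common parent, or the collider $d$. So this I-MAP is not optimal and does not depend on $\alpha$.

We claim that every admissible $\tau\neq\pi_0$ is a topological order of $G^\alpha$. This proves the theorem, since the rule must then propose such an order for each $\alpha$, and different $\alpha$ require different orders.

Fix $j\le i$ and write $a=a_j$, $b=b_i$, $e=e_i$. The pairs $(a,e)$, $(e,d)$ and $(b,a)$ lie in $N^\alpha$. Below, order refers to $\tau$ and adjacency to its minimal I-MAP.

*Case A: $b<d$.* Then $a<d$, since otherwise $b\to d\to a$. Also $b<e$, since otherwise $e\to b\to d$.

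*Case B: $d<b$.* The collider $d$ makes $a$ and $b$ adjacent, so $a\to b$. Then $e<b$, since otherwise $a\to b\to e$. The unconditioned parent $b$ now makes $d$ and $e$ adjacent, so $d<e$. If $a<e$, the open path through $d$ and $b$ would give the edge $a\to e$. Hence $d<e<a<b$.

Taking $j=1$ shows that the order of $a_1$ and $d$ selects the same case for every $i$.

In Case A, all edges $a_i\to d\leftarrow b_i\to e_i$ agree with $\tau$. Reversing a true edge $b_i\to b_l$ would give the path $b_l\to b_i\to e_i$, although $(b_l,e_i)\in N^\alpha$. So $\tau$ is a topological order.

In Case B, we have $d<e_i<a_1$ and $d<a_i<b_i$ for every $i$. The nodes $b_i$ and $a_{i+1}$ are adjacent through $d$, and $(a_{i+1},b_i)\in N^\alpha$, so $b_i<a_{i+1}$. Thus every $e_i$ precedes every $b_l$. The nodes $e_i$ are then pairwise adjacent, and $N^\alpha$ forces $e_1<\dots<e_n$. Hence $\tau=\pi_0$. ∎

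## 5 DISCUSSION

Correct knowledge about the causal order can make a consistent greedy search inconsistent. For partial orders and non-ancestor lists, this can be detected before seeing any data, by inspecting at most five variables at a time. When the check fails, one can enforce the largest safe part and use the rest to orient edges afterwards. For a partial order, one can instead keep all the knowledge and search by relocations.

The sufficient conditions in Theorems 1 and 2 cover every experimental design, including $K=0$. Their necessity is a statement over all designs, and for UT-IGSP the trap uses a known target. We have not characterized safety for a fixed design, though Theorem 3 shows that interventions are not the source of the problem. We have also not bounded the time spent on plateaus of the score or studied finite samples, where the benefit of a constraint must be weighed against the traps it creates.

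# Supplementary Material

## A The augmented DAG

**The score counts the edges of $\tilde G_\pi$.** This identification underlies the proof of Squires et al. (2020); we include the details. Conditioning on all the sources $\zeta_k$ blocks every path through them. So $\tilde G_\pi$ restricted to $[p]$ is $G_\pi$. The sources are pairwise nonadjacent.

Fix $i$, and let $Z=\mathrm{pa}_{G_\pi}(i)\cup\{\zeta_1,\dots,\zeta_K\}$ and $R=\mathrm{pre}(i)\setminus Z$. Write $\perp$ for d-separation in $\tilde G$. The set $Z$ contains the parents of $i$ in $\tilde G_\pi$, so $i\perp R\mid Z$.

If $\zeta_k$ is not such a parent, weak union and decomposition give $i\perp\zeta_k\mid Z\setminus\{\zeta_k\}$. Conversely, this statement and $i\perp R\mid Z$ imply $i\perp\zeta_k\mid R\cup (Z\setminus\{\zeta_k\})$, by contraction and weak union. By $\mathcal I$-faithfulness, $\zeta_k\to i$ is therefore present exactly when the invariance in the definition of $I^k_\pi$ fails. Known targets are among these nodes by (F4).

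**The counterexamples are realized by distributions.** Take a linear Gaussian distribution faithful to $\tilde G$, which exists for generic coefficients (Spirtes et al., 2000). Let $f^{\rm obs}$ be the law of $X$ given $\zeta=0$. Let $f^k$ be its law given that $\zeta$ is the $k$th unit vector, which is a shift intervention on $I^k$.

The law of $X_A$ given $X_C$ is invariant exactly when the coefficients of $\zeta_k$ vanish in the regression of $X_A$ on $(X_C,\zeta)$. By faithfulness, this is the required d-separation. The conditional independences of $f^{\rm obs}$ are those of $X$ given $\zeta$, so $f^{\rm obs}$ is faithful to $G$.

## B Proof of Corollary 1

For a list, repeatedly find an obstruction and delete its pair $(a,t)$. Any sublist containing that pair has the same obstruction, so no safe sublist loses a pair. The final list is safe by Theorem 2.

For a partial order, take incomparable nodes $d,b$, and let $Z$ be the set of other nodes incomparable to both. Delete all relations within $Z$. By Theorem 1, no safe suborder contains any of them.

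The remaining relation is transitive. Indeed, suppose $u\prec z\prec v$ with $u,v\in Z$. If $z$ were comparable to $d$ or $b$, then $u$ or $v$ would be too. Hence $z\in Z$, and all three relations are deleted together. Repeat until no deletion is possible. The final order is safe by Theorem 1.

Each procedure deletes fewer than $p^2$ pairs, and each deletion is found by inspecting $O(p^5)$ tuples. ∎
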